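\documentclass[letterpaper]{IEEEtran}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{cite}
\usepackage[inline]{enumitem}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\TS}{T_S}
\newcommand{\col}{\operatorname{col}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\SP}{\operatorname{span}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem*{theoremM}{Theorem 1$'$}
\newtheorem*{propositionM}{Proposition 1$'$}
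\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Derivative free data-driven stabilization\\ from a number of noise-free samples\\ independent of the system order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Filter-based methods for the data-driven stabilization of continuous-time linear systems use a number of samples that grows linearly with the order $n$. This letter shows that the same filters can be sampled a number of times independent of $n$, if the data are noise-free and the order and the input are known. Consider minimal plants with $m$ inputs, $p$ outputs, all observability indices equal to $n$, and a known bound on the denominator coefficients. Then $(m+1)(p+1)$ samples determine the plant, whatever its initial state. For $n\geq(m+1)(p+1)+m$, this number is optimal: no experiment fixed in advance with fewer samples allows any method to find a stabilizing linear time-invariant controller for each such plant. With twice as many samples, a controller can be computed by linear algebra. For $m=p=1$ and without any bound, six samples suffice, and three suffice almost surely under a random input.
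\end{abstract}

\section{Introduction}

This letter determines how far the number of samples used in \cite{possieri} can be reduced. In \cite{possieri}, the input and the output of a continuous-time, linear, time-invariant (LTI) system of known order $n$ are filtered, the filter states are sampled $N$ times, and a controller is obtained from a linear matrix inequality. The guarantee given there requires $N\geq 8n+4$ in the single-input single-output (SISO) case. In the multi-input multi-output (MIMO) case, with $m$ inputs and $p$ outputs, its excitation condition requires $N\geq 2(m+1)((m+p)n+m)$.

No choice of experiment removes the growth with $n$ from that method, since its rank test needs at least $(m+p)n+m$ columns. The rank conditions on filtered data in \cite{bosso} and on sampled input-output derivatives in \cite{yang} also grow with $n$. With state measurements, the online design of \cite{wang} meets the corresponding rank condition with the fewest possible samples, namely the number of states plus the number of inputs. In discrete time, shortest and universal experiments are characterized in \cite{camlibel,shakouri,peregudin}, and their lengths again grow with the order.

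A sample of the filters in \cite{possieri}, however, contains $n+1$ numbers for each output, while the linear regression behind the rank test extracts only one equation from them. This letter uses all of them. For the filters and plants of \cite{possieri}, noise-free data, and a known input, the results are the following:
\begin{enumerate*}[label=(\roman*)]
\item given a bound on the denominator coefficients, $(m+1)(p+1)$ samples suffice, that is, four in the SISO case;
\item if $n\geq(m+1)(p+1)+m$, then no experiment fixed in advance can use fewer samples, however the LTI controller is computed;
\item with $2(m+1)(p+1)$ samples, that is, $8$ in place of $8n+4$ in the SISO case, linear algebra yields a controller for all sampling times outside a discrete set that depends on the plant;
\item in the SISO case without any bound, six samples suffice for all plants, three suffice almost surely under a random input, and two do not suffice almost surely if $n\geq3$.
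\end{enumerate*}
Unlike \cite{possieri}, the constructions identify the plant first. The lower bounds also cover methods that do not.

Several classical ideas are used. Reading many linear functionals of a signal from a chain of filters is the basis of the Poisson moment functional method \cite{saha}. Result (i) rests on the zero-counting arguments of \cite{polya,dlvp}, and its input is a continuous-time analogue of the pulse inputs used, e.g., in \cite{peregudin}. Result (ii) combines a dimension count, related to the discrete-time ones in \cite{shakouri,peregudin}, with the parity obstruction to simultaneous stabilization \cite{vidyasagar}. The method in (iii) is of Prony type \cite{peter} and treats derivatives and shifts as the two directions of the matrix pencil of \cite{hua}. The upper bounds in (iv) are parameter counts in the spirit of \cite{sontag}.

\subsubsection*{Notation}
Let $\D=\dd/\dd t$. The symbol $\col$ denotes vertical stacking, $\otimes$ the Kronecker product, and $M^\dagger$ the Moore-Penrose pseudoinverse of $M$. The norm $\|\cdot\|$ is the maximum norm for vectors and the maximum absolute row sum for matrices. Zeros are counted with multiplicity. A set is \emph{discrete} if it has finitely many points in each bounded interval. A monic matrix polynomial $s^dI+R_1s^{d-1}+\dots+R_d$ is \emph{$\rho$-dominated} if $\|R_i\|\leq\binom{d}{i}\rho^i$ for $i=1,\dots,d$.

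\section{The sampling problem and the proposed experiment}\label{sec:problem}

Consider the system
\begin{equation*}
y^{(n)}+A_1y^{(n-1)}+\dots+A_ny=B_1u^{(n-1)}+\dots+B_nu,
\end{equation*}
with $u(t)\in\R^m$ and $y(t)\in\R^p$, realized as
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu,\qquad y=Cx,\qquad x(0)=x_0\in\R^{pn},
\end{equation}
where $B=\col(B_n,\dots,B_1)$, $C=[\,0\;\;I_p\,]$, and
\[
A=\left[\;\col(0,I_{p(n-1)})\;\;\;{-\col(A_n,\dots,A_1)}\;\right].
\]
The order $n$ is known, whereas $A_i$, $B_i$, and $x_0$ are not. Let
\[
P(s)=s^nI_p+A_1s^{n-1}+\dots+A_n,
\]
$a(s)=\det P(s)=\det(sI-A)$, and $G(s)=C(sI-A)^{-1}B$. The matrix $O=\col(C,\dots,CA^{n-1})$ is invertible, and
\begin{equation}\label{eq:kill}
P(\D)C\e^{At}=0,\qquad a(\D)C\e^{At}=0.
\end{equation}
Conversely, each triple $(A,B,C)$ for which $O$ is square and invertible is similar to exactly one of the form above, with $[\,A_n\;\cdots\;A_1\,]=-CA^nO^{-1}$.

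\begin{assumption}\label{ass:min}
The pair $(A,B)$ is reachable.
\end{assumption}

Let $\cP$ be the set of plants satisfying Assumption~\ref{ass:min}. This is the class defined by Assumptions~1 and~1$'$ of \cite{possieri}. Its elements are minimal and hence are determined by $G$.

Let $c(s)=s^n+c_1s^{n-1}+\dots+c_n$ be real, let $(A_{\mathrm r},B_{\mathrm r})$ be its controller companion pair, and let $\beta\in\R$. The filters of \cite{possieri}, all initialized at zero, are
\begin{equation}\label{eq:filters}
\begin{aligned}
\dot\zeta&=(A_{\mathrm r}\otimes I_m)\zeta+(B_{\mathrm r}\otimes I_m)u,\\
\dot\mu&=(A_{\mathrm r}\otimes I_p)\mu+(B_{\mathrm r}\otimes I_p)y,\\
\dot\phi&=\delta:=\col(\zeta,\mu)-\beta\phi,\qquad \dot\upsilon=u-\beta\upsilon,
\end{aligned}
\end{equation}
and a \emph{sample} is the value of $(\delta,\phi,\upsilon)$ at one instant. Let $f(s)=(s+\beta)c(s)$ and define $z$ by
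\begin{equation}\label{eq:z}
f(\D)z=y,\qquad z(0)=\dots=z^{(n)}(0)=0.
\end{equation}
The last $pn$ entries of $\phi$ are $\col(z,\dots,z^{(n-1)})$, and those of $\delta$ are $\col(z^{(1)},\dots,z^{(n)})$. The other entries of a sample depend only on $u$. Thus, for a known input, a sample is equivalent to the values of $z,\dots,z^{(n)}$ at that instant. No measured signal is differentiated.

An \emph{experiment with $N$ samples} consists of times $0<t_1<\dots<t_N$ and an integrable input on $[0,t_N]$, all fixed in advance. Its \emph{record} is
\[
Z=\big(z^{(j)}(t_k):\ 0\leq j\leq n,\ 1\leq k\leq N\big).
\]
A plant is \emph{consistent} with $Z$ if it produces $Z$ from some initial state. Let $\mathcal C\subseteq\cP$. Following \cite{informativity}, a record is \emph{informative for $\mathcal C$} if one controller
\begin{equation}\label{eq:controller}
\dot\xi=A_{\mathrm c}\xi+B_{\mathrm c}y,\qquad u=C_{\mathrm c}\xi+D_{\mathrm c}y,
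\end{equation}
of any finite order, makes the closed loop asymptotically stable for all consistent plants in $\mathcal C$.

An experiment is \emph{stabilizing for $\mathcal C$} if all records produced by plants in $\mathcal C$ are informative for $\mathcal C$. Equivalently, some map from records to controllers succeeds for every plant in $\mathcal C$ and every $x_0$. The experiment \emph{identifies $\mathcal C$} if no record is consistent with two plants in $\mathcal C$. An experiment that identifies $\mathcal C$ is stabilizing for $\mathcal C$.

The \emph{staircase experiment} with parameters $K\geq1$ and $\TS>0$ has $N=(m+1)K$, $t_k=k\TS$, and
\[
u_i(t)=\begin{cases}0,&t<iK\TS,\\ 1,&t\geq iK\TS,\end{cases}\qquad i=1,\dots,m.
\]
Let $g_0$ solve \eqref{eq:z} when $y$ is the free response. For $i\geq1$, let $g_i$ solve \eqref{eq:z} when $y$ is the zero-state response to a unit step in $u_i$ at time $0$. All these functions vanish at $0$ together with their first $n$ derivatives. By linearity, for $0\leq i\leq m$, $0\leq j\leq n$, and $0\leq k\leq K$,
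\begin{multline}\label{eq:peel}
g_i^{(j)}(k\TS)=z^{(j)}\big((iK+k)\TS\big)\\
-\sum_{l=0}^{i-1}g_l^{(j)}\big(((i-l)K+k)\TS\big).
\end{multline}
Moreover, with $r(s)=sf(s)$, one has
\begin{equation}\label{eq:rg}
r(\D)g_i(t)=C\e^{At}v_i,
\end{equation}
where $v_0=Ax_0$ and $v_1,\dots,v_m$ are the columns of $B$.

It is shown below that $K=p+1$ is enough to determine the plant. Algorithm~\ref{alg} computes it when $K=2p+2$. Its matrix $W$ removes the filter modes, as the matrix $W_N$ of \cite{possieri} does, but it combines derivatives as well as time shifts.

\begin{algorithm}[t]
\caption{Stabilization from $2(m+1)(p+1)$ samples}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $n$, $f$, $\TS$, and the record of the staircase experiment with $K=2p+2$
\ENSURE an output feedback controller
\STATE let $q=\lceil n/2\rceil$ and $\cJ=\{0,\dots,n-q\}\times\{0,\dots,K-1\}$
\STATE let the columns of $W$ be a basis of the vectors $w\in\R^{\cJ}$ such that $\sum_{(j,k)\in\cJ}w_{jk}h^{(j)}(k\TS)=0$ for all scalar solutions of $r(\D)h=0$
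\FOR{$i=0,\dots,m$}
\STATE\label{st:peel} obtain $g_i^{(j)}(k\TS)$, $j\leq n$, $k\leq K$, from \eqref{eq:peel}
\STATE let $\psi(t)$ stack $g_i(t),\dots,g_i^{(q-1)}(t)$ and $g_i(t+\TS),\dots,g_i^{(q-1)}(t+\TS)$
\STATE let $\Phi$ and $\Delta$ have the columns $\psi^{(j)}(k\TS)$ and $\psi^{(j+1)}(k\TS)$, $(j,k)\in\cJ$, respectively
\STATE let $\hat a(s)=s^{\rank(\Phi W)-2pq}\det\big(sI-\Delta W(\Phi W)^\dagger\big)$
\STATE\label{st:fit} find $g_i$ as the solution of $(r\hat a)(\D)g=0$ having the values from Step~\ref{st:peel}, by solving a linear system for its initial conditions
\ENDFOR
\STATE let $H_j=\big(\D^jr(\D)[\,g_1\;\cdots\;g_m\,]\big)(0)$ and $A_0=I_p$
\STATE\label{st:coef} solve $\sum_{l=0}^nA_lH_{n-l+j}=0$, $0\leq j<pn$, for $A_1,\dots,A_n$, and let $B_i=\sum_{l=0}^{i-1}A_lH_{i-1-l}$
\RETURN an observer-based stabilizing controller for \eqref{eq:plant}
\end{algorithmic}
\end{algorithm}

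The SISO case is treated in Section~\ref{sec:siso} and the MIMO case in Section~\ref{sec:mimo}.

\section{The single-input single-output case}\label{sec:siso}

Let $m=p=1$. Section~\ref{sec:four} finds the least number of samples when the oscillation frequencies of the plant have a known bound. Section~\ref{sec:nobound} dispenses with that bound.

\subsection{Sampling with a known frequency bound}\label{sec:four}

If two plants have the same record, then the difference of their filtered outputs has a zero of multiplicity at least $n+1$ at each sampling time. The next lemma limits the number of such zeros. Its two parts go back to \cite{polya} and \cite{dlvp}, and a proof is included in Appendix~\ref{app:zeros}. Part (b) is needed in the MIMO case.

\begin{lemma}\label{lem:zeros}
Let $R$ be a real monic square matrix polynomial of degree $d$, and let $R(\D)h=0$. Suppose that each entry of $h$ has at least $d$ zeros in $[0,\tau]$. Then $h\equiv0$ in each of the following cases:
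\begin{enumerate}[label=(\alph*)]
\item $R$ is scalar, its roots satisfy $|\operatorname{Im}s|\leq\omega$, and $\omega\tau<\pi$;
\item $R$ is $\rho$-dominated and $d\rho\tau\leq\ln2$.
\end{enumerate}
\end{lemma}

For $\omega\geq0$, let $\cB_\omega$ be the set of plants in $\cP$ whose poles satisfy $|\operatorname{Im}s|\leq\omega$. The real parts of the poles, the numerator, and the initial state are unrestricted. The following theorem is proved in Appendices~\ref{app:upper} and~\ref{app:lower}.

\begin{theorem}\label{thm:siso}
Let $m=p=1$ and $\omega\geq0$. Let $\bar\omega\geq\omega$ be such that the roots of $f$ satisfy $|\operatorname{Im}s|\leq\bar\omega$.
\begin{enumerate}[label=(\roman*)]
\item If $2\bar\omega\TS<\pi$, then the staircase experiment with $K=2$, which has four samples, identifies $\cB_\omega$.
\item Each experiment that is stabilizing for $\cB_\omega$ satisfies $N(n+1)\geq4n-1$.
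\end{enumerate}
Hence, for $n\geq5$, the least number of samples of an experiment that is stabilizing for $\cB_\omega$ is four.
\end{theorem}

The optimal experiment consists of two samples of the free response, a unit step, and two further samples. Theorem~\ref{thm:siso} does not give an efficient way of recovering the plant from them. The next proposition, proved in Appendix~\ref{app:alg}, gives one at the price of four more samples.

\begin{proposition}\label{prop:siso}
Let $m=p=1$ and let Assumption~\ref{ass:min} hold. For all $\TS>0$ outside a discrete set that depends only on $a$ and $f$, and for all $x_0$, Algorithm~\ref{alg} returns a stabilizing controller from eight samples. This holds in particular if the roots of $af$ satisfy $|\operatorname{Im}s|\leq\bar\omega$ and $3\bar\omega\TS<\pi$.
\end{proposition}

\begin{remark}
Like \cite[Prop.~1]{possieri}, Proposition~\ref{prop:siso} uses uniform sampling and an input that is constant between samples, and it excludes a discrete set of sampling times. The two excluded sets need not coincide. The nonresonance conditions of \cite[Assumptions~2 and~4]{possieri} are not needed here.
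\end{remark}

\subsection{Sampling without a frequency bound}\label{sec:nobound}

All conditions on the poles and on the sampling times can be removed by letting the input vary between samples. Let $t_0=0$, and let $\cU$ be the finite-dimensional space of inputs that are polynomials of degree at most $6n+1$ on each $[t_{k-1},t_k)$, endowed with Lebesgue measure. The following theorem is proved in Appendix~\ref{app:random}.

\begin{theorem}\label{thm:random}
Let $m=p=1$, and let the filter parameters and the times $0<t_1<\dots<t_N$ be arbitrary.
\begin{enumerate}[label=(\roman*)]
\item If $N=6$, then the experiment identifies $\cP$ for almost all $u\in\cU$.
\item Let $N=3$, and fix a plant in $\cP$ and its initial state. For almost all $u\in\cU$, no other plant in $\cP$ is consistent with the record.
\item If $N(n+1)<3n$, then, for each integrable input, there is a nonempty open set of plants and initial states whose records are not informative for $\cP$.
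\end{enumerate}
Hence, for $n\geq3$, three is the least $N$ for which an experiment drawn at random in advance can give, for each plant in $\cP$ and each $x_0$, a record that is almost surely informative for $\cP$.
\end{theorem}

There is no conflict with Theorem~\ref{thm:siso}(ii). For $n\geq5$, each experiment with three samples fails for some plant and initial state, but these depend on the input.

\section{Extension to multi-input multi-output systems}\label{sec:mimo}

For $\rho>0$, let $\cP_\rho$ be the set of plants in $\cP$ such that $P$ is $\rho$-dominated. Each plant in $\cP$ belongs to $\cP_\rho$ for large $\rho$, and no bound is placed on $B_1,\dots,B_n$ or $x_0$.

Each entry of the difference of two free responses may have $2pn$ modes, so counting zeros one output at a time leads to $K=2p$. However, if $P$ belongs to the first plant and $\tilde a$ to the second, then the whole difference is annihilated by $\tilde a(\D)P(\D)$, which has degree only $(p+1)n$. This leads to $K=p+1$, which is optimal for large $n$. The next theorem is proved in Appendices~\ref{app:upper} and~\ref{app:lower}.

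\begin{theoremM}
Let $\rho>0$, and let $\bar\rho\geq\rho$ bound the moduli of the roots of $f$.
\begin{enumerate}[label=(\roman*)]
\item The staircase experiment with $K=p+1$ identifies $\cP_\rho$ if
\begin{equation}\label{eq:short}
(p+1)\big((p+2)n+2\big)\bar\rho\,\TS\leq\ln2.
\end{equation}
\item Each experiment that is stabilizing for $\cP_\rho$ satisfies
\begin{equation}\label{eq:lower}
N(n+1)\geq(m+1)(p+1)n-m.
\end{equation}
\end{enumerate}
Hence, for $n\geq(m+1)(p+1)+m$, the least number of samples of an experiment that is stabilizing for $\cP_\rho$ is $(m+1)(p+1)$.
\end{theoremM}

\begin{remark}\label{rem:general}
The lower bound does not depend on the form of the filters. Its proof applies whenever the same $M$ continuous linear functionals on $C([0,t_N],\R)$ are measured on each output, and it gives $M\geq(m+1)(p+1)n-m$. This covers point samples, modulating functions, and linear filters of any order. Part (i) uses $M=(m+1)(p+1)(n+1)$. Thus, among all such schemes, the filters \eqref{eq:filters} are optimal up to an additive term independent of $n$.
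\end{remark}

The counterpart of Proposition~\ref{prop:siso} is also proved in Appendix~\ref{app:alg}.

\begin{propositionM}
Let Assumption~\ref{ass:min} hold. For all $\TS>0$ outside a discrete set that depends only on $P$ and $f$, and for all $x_0$, Algorithm~\ref{alg} returns a stabilizing controller from $2(m+1)(p+1)$ samples. This holds in particular if the plant is in $\cP_\rho$ and \eqref{eq:short} is satisfied.
\end{propositionM}

\section{Conclusions}

For the filters of \cite{possieri}, bounded denominator coefficients, and large $n$, the least number of samples that an experiment fixed in advance needs for stabilization is $(m+1)(p+1)$. Identification needs no more, and a method based on linear algebra comes within a factor of two. These results concern exact data, and no claim is made about numerical conditioning or noise. The lower bounds do not cover experiments adapted to earlier samples. For deterministic SISO experiments without any bound on the plant and $n\geq5$, the optimum lies between four and six, and its exact value is left open.

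\appendix

\subsection{Proof of Lemma~\ref{lem:zeros}}\label{app:zeros}

In both cases it suffices to show that $h=0$ on $[0,\tau]$, since $h$ is analytic.

(a) A factor $(\D-\sigma)^2+\varpi^2$ of $R(\D)$, with $0<\varpi\leq\omega$, annihilates $w(t)=\e^{\sigma t}\cos(\varpi(t-\tau/2))$, which is positive on $[0,\tau]$. On this interval the factor equals $(\D-2\sigma+\dot w/w)(\D-\dot w/w)$. Hence
\[
R(\D)=(\D-\gamma_d)\cdots(\D-\gamma_1)
\]
with smooth real functions $\gamma_j$. Let $h_0=h$ and $h_j=(\D-\gamma_j)h_{j-1}$. Rolle's theorem, applied to $h_{j-1}\exp(-\int\gamma_j)$, shows inductively that $h_j$ has at least $d-j$ zeros. If $h_j=0$, then $h_{j-1}$ solves a homogeneous first-order equation and has a zero, so $h_{j-1}=0$. Since $h_d=0$, it follows that $h=0$.

(b) Let $M_j=\max_{[0,\tau]}\|h^{(j)}\|$. By Rolle's theorem, each entry of $h^{(j)}$, $j<d$, has a zero in $[0,\tau]$. Thus $M_j\leq\tau M_{j+1}$, and the differential equation gives
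\[
M_d\leq\sum_{i=1}^d\binom di(\rho\tau)^iM_d=\big((1+\rho\tau)^d-1\big)M_d.
\]
Since $(1+\rho\tau)^d<2$, one has $M_d=0$ and hence $M_0=0$.

\subsection{Proof of part (i) of Theorems~\ref{thm:siso} and~1$'$}\label{app:upper}

Consider two plants in the relevant class with the same record, and mark the quantities of the second with a tilde. Let $K=p+1$ and $h_i=g_i-\tilde g_i$. Define
\[
R(s)=r(s)\tilde a(s)P(s),\qquad d=\deg R=(p+2)n+2.
\]
The scalar factors commute with $P$, so \eqref{eq:kill} and \eqref{eq:rg} give $R(\D)g_i=R(\D)\tilde g_i=0$. Hence $R(\D)h_i=0$.

Lemma~\ref{lem:zeros} applies to $R$ with $\tau=K\TS$. For Theorem~\ref{thm:siso}, this is case (a). For Theorem~1$'$, note that the absolute values of the coefficients of $\tilde a=\det\tilde P$ are at most the coefficients of
\[
\prod_{i=1}^p\sum_{j=1}^p|\tilde P_{ij}|(s),
\]
where $|\cdot|$ acts on each coefficient. These are in turn at most the coefficients of $(s+\rho)^{pn}$. So $\tilde a$, $r$, and $P$ are all $\bar\rho$-dominated. Multiplying the corresponding powers of $s+\bar\rho$ shows that $R$ is $\bar\rho$-dominated, and \eqref{eq:short} gives case (b).

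Let $0\leq i\leq m$ and suppose that $h_l\equiv0$ for all $l<i$. By \eqref{eq:peel}, $h_i^{(j)}(k\TS)=0$ for $0\leq j\leq n$ and $0\leq k\leq K$. Each entry of $h_i$ therefore has at least $(p+2)(n+1)\geq d$ zeros in $[0,K\TS]$, and $h_i\equiv0$ by Lemma~\ref{lem:zeros}. By induction, $g_i=\tilde g_i$ for all $i$. By \eqref{eq:rg}, the two plants have the same impulse response, so they coincide.

\subsection{Proof of part (ii) of Theorems~\ref{thm:siso} and~1$'$}\label{app:lower}

Let $M=N(n+1)$. The record is obtained by applying one continuous linear map $\cL:C([0,t_N],\R)\to\R^M$ to each output. For $\lambda\in\R$, define
\begin{align*}
v(\lambda)&=\cL\big(t\mapsto\e^{\lambda t}\big)\in\R^M,\\
w(\lambda)&=\cL\Big(t\mapsto\int_0^t\e^{\lambda(t-\tau)}u^\top(\tau)\,\dd\tau\Big)\in\R^{M\times m},
\end{align*}
where $\cL$ acts on each entry of the row vector. Both functions are analytic. The real exponentials span a dense subspace of $C([0,t_N],\R)$ by the Stone-Weierstrass theorem. Together with analyticity, this gives
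\begin{equation}\label{eq:span}
\SP\{v(\lambda):\lambda\in I\}=\im\cL
\end{equation}
for each nonempty open interval $I$.

Let $\ell=(p+1)n$ and suppose that \eqref{eq:lower} fails, that is, $M+m<(m+1)\ell$. Fix $s_0>0$. In the case of Theorem~1$'$, take $s_0\leq\rho/(2p^2)$. Two plants with the same record and no common stabilizing controller are now constructed.

\emph{Step 1: a response with $\ell$ reachable modes that $\cL$ annihilates.}
Given $\Lambda=(\lambda_1,\dots,\lambda_\ell)\in\R^\ell$, consider the linear equations
\begin{equation}\label{eq:linear}
\begin{gathered}
\sum_{i=1}^\ell\big(v(\lambda_i)\alpha_i+(s_0-\lambda_i)w(\lambda_i)\gamma_i\big)=0,\\
\sum_{i=1}^\ell\gamma_i=0,
\end{gathered}
\end{equation}
in $\alpha_i\in\R$ and $\gamma_i\in\R^m$. There are more unknowns than equations, so the solution space $\mathcal N$ is nonzero. Let $\mathcal N_i\subseteq\mathcal N$ be the subspace on which $\gamma_i=0$.

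Let $\Xi_i$ be the coefficient matrix of \eqref{eq:linear} without the columns of $\gamma_i$, and let $V=[\,v(\lambda_1)\;\cdots\;v(\lambda_\ell)\,]$. By analyticity, $V,\Xi_1,\dots,\Xi_\ell$ all attain their maximal ranks on an open dense subset of $\R^\ell$. Choose $\Lambda$ in this subset, with distinct entries, such that
\[
\lambda_1\in(s_0,2s_0),\qquad \lambda_2,\dots,\lambda_\ell\in(-s_0,0).
\]
The equations are symmetric under permutations of the indices. The maximal rank of $\Xi_i$, and hence $\dim\mathcal N_i$, is therefore independent of $i$.

Suppose that $\mathcal N_i=\mathcal N$ for one, and thus for all, $i$. Then a nonzero solution has all $\gamma_i=0$, so $\rank V<\ell$. By \eqref{eq:span}, the maximal rank of $V$ is $\min\{\ell,\dim\im\cL\}$, whence $\im V=\im\cL$. The columns of each $w(\lambda_i)$ lie in $\im\cL$. So every choice of $\gamma_1,\dots,\gamma_\ell$ with zero sum extends to a solution. Since $\ell\geq2$, this contradicts the supposition.

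Thus all $\mathcal N_i$ are proper subspaces of $\mathcal N$, and their union is not $\mathcal N$. Fix a solution with all $\gamma_i\neq0$, and let $b_i=(s_0-\lambda_i)\gamma_i\neq0$. The scalar systems
\begin{equation}\label{eq:modes}
\dot x_i=\lambda_ix_i+b_i^\top u,\qquad x_i(0)=\alpha_i,
\end{equation}
then satisfy
\begin{equation}\label{eq:invisible}
\cL\Big(\sum_{i=1}^\ell x_i\Big)=0,\qquad\sum_{i=1}^\ell\frac{b_i^\top}{s_0-\lambda_i}=0.
\end{equation}

\emph{Step 2: two plants with the same record.}
Partition $\{1,\dots,\ell\}$ into sets $S_0,\dots,S_p$ of size $n$, with $1\in S_0$. Let $\eta_l=\sum_{i\in S_l}x_i$ and $\chi_l(s)=\prod_{i\in S_l}(s-\lambda_i)$. The first plant consists of the modes \eqref{eq:modes} with $i\notin S_0$, and the second of those with $i\notin S_1$. Their outputs are
\begin{align*}
y&=\col(\eta_1,\eta_2,\dots,\eta_p),\\
\tilde y&=T\col(\eta_0,\eta_2,\dots,\eta_p),
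\end{align*}
where $T$ is $I_p$ with its first row replaced by $[\,-1\;\cdots\;{-1}\,]$. Note that $T^{-1}=T$ and $\|T\|=p$.

Both plants have $pn$ states. They are reachable because the $\lambda_i$ are distinct and $b_i\neq0$. Up to permutations and the output transformation $T$, their matrices $O$ are block diagonal with Vandermonde blocks, and hence invertible. So both plants are in $\cP$, with
\[
P=\diag(\chi_1,\dots,\chi_p),\quad \tilde P=T\diag(\chi_0,\chi_2,\dots,\chi_p)T.
\]
Their poles are real, so they are in $\cB_\omega$ when $m=p=1$. The coefficients of $s^{n-i}$ in $P$ and $\tilde P$ have norm at most $p^2\binom ni(2s_0)^i$, so both plants are in $\cP_\rho$ in the case of Theorem~1$'$. Finally,
\[
y-\tilde y=\col\Big(\sum_{i=1}^\ell x_i,0,\dots,0\Big).
\]
By \eqref{eq:invisible}, the records coincide and $G(s_0)=\tilde G(s_0)$.

\emph{Step 3: no common controller.}
For a controller \eqref{eq:controller}, take the Schur complements of the first and of the second diagonal block of
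\[
\begin{bmatrix}s_0I-A&-B&0\\-D_{\mathrm c}C&I&-C_{\mathrm c}\\-B_{\mathrm c}C&0&s_0I-A_{\mathrm c}\end{bmatrix}.
\]
This shows that the closed-loop characteristic polynomial has, at $s_0$, the value
\[
a(s_0)\det\begin{bmatrix}I-D_{\mathrm c}G(s_0)&-C_{\mathrm c}\\-B_{\mathrm c}G(s_0)&s_0I-A_{\mathrm c}\end{bmatrix}.
\]
The determinant is the same for the two plants, whereas $a(s_0)>0>\tilde a(s_0)$. A real monic Hurwitz polynomial is positive at $s_0>0$, so the controller does not stabilize both plants. This proves \eqref{eq:lower}, and also the bound in Remark~\ref{rem:general}.

For the last claims of the two theorems, let $\nu=(m+1)(p+1)$. If $N\leq\nu-1$ and $n\geq\nu+m$, then
\[
N(n+1)\leq\nu n+\nu-n-1<\nu n-m,
\]
so \eqref{eq:lower} fails.

\subsection{Proof of Propositions~\ref{prop:siso} and~1$'$}\label{app:alg}

Let $\mathcal S$ be the space of scalar solutions of $(ra)(\D)h=0$, which has dimension $(p+1)n+2$. Let $O_q=\col(C,\dots,CA^{q-1})$. Consider the conditions:
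\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item $\cO=\col(O_q,O_q\e^{A\TS})$ has full column rank;
\item if $h\in\mathcal S$ and $h^{(j)}(k\TS)=0$ for all $(j,k)\in\cJ$, then $h=0$.
\end{enumerate}

\emph{Step 1: the conditions hold for the stated sampling times.}
If $\cO x=0$, then $h=C\e^{At}x$ solves $P(\D)h=0$, and each of its entries has at least $2q\geq n$ zeros in $[0,\TS]$. Under the explicit bound of either proposition, Lemma~\ref{lem:zeros} gives $h=0$, so $x=0$ by observability. This proves (C1).

A function as in (C2) has at least
\[
|\cJ|\geq(n+1)(p+1)\geq(p+1)n+2
\]
zeros in $[0,(2p+1)\TS]$. Under the bound of Proposition~\ref{prop:siso}, Lemma~\ref{lem:zeros}(a) gives $h=0$. If instead $P$ is $\rho$-dominated, then $\|s^{-n}P(s)-I\|<1$ for $|s|\geq n\rho/\ln2$. All roots of $ra$ thus have modulus at most $\omega=n\bar\rho/\ln2$. By \eqref{eq:short}, $(2p+1)\omega\TS\leq1$, and Lemma~\ref{lem:zeros}(a) applies again.

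In particular, for each plant, (C1) and (C2) hold for small $\TS$. Each says that a matrix has full column rank. These two matrices depend only on $P$, $f$, and $\TS$, and their entries are entire functions of $\TS$. So both conditions hold outside a discrete set.

\emph{Step 2: under (C1) and (C2), the algorithm is correct.}
Each linear functional on $\mathcal S$ has the form $h\mapsto(\sigma(\D)h)(0)$ for a unique polynomial $\sigma$ with $\deg\sigma<\deg(ra)$. Let $\sigma_w$ represent
\[
h\mapsto\sum_{(j,k)\in\cJ}w_{jk}h^{(j)}(k\TS).
\]
By (C2), the map $w\mapsto\sigma_w$ is onto. Further, $w\in\im W$ if and only if $r$ divides $\sigma_w$. Hence, as $w$ ranges over $\im W$, the quotient $\gamma_w=\sigma_w/r$ ranges over all polynomials of degree less than $pn$.

Suppose that $g_0,\dots,g_{i-1}$ have been recovered. The matrices $\Phi$ and $\Delta$ involve only derivatives of $g_i$ of order at most $n$ at $0,\TS,\dots,K\TS$, which Step~\ref{st:peel} provides. The entries of $\psi$ and $\dot\psi$ lie in $\mathcal S$, and $r(\D)\psi(t)=\cO\e^{At}v_i$ by \eqref{eq:rg}. Therefore, for $w\in\im W$,
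\[
\Phi w=\cO\gamma_w(A)v_i,\qquad\Delta w=\cO A\gamma_w(A)v_i.
\]
Let $\mathcal K$ be the smallest $A$-invariant subspace containing $v_i$. Then $\im(\Phi W)=\cO\mathcal K$. By (C1), the matrix $\Delta W(\Phi W)^\dagger$ maps $\cO x$ to $\cO Ax$ for $x\in\mathcal K$. It vanishes on the orthogonal complement of $\cO\mathcal K$ in $\R^{2pq}$. So $\hat a$ is the characteristic polynomial of the restriction of $A$ to $\mathcal K$, with $\hat a=1$ if $v_i=0$.

It follows that $\hat a$ divides $a$ and that $(r\hat a)(\D)g_i=0$. Thus $g_i$ solves the problem in Step~\ref{st:fit}, and by (C2) it is the only solution. By induction, all $g_i$ are recovered, and $H_j=CA^jB$ by \eqref{eq:rg}.

The true $A_1,\dots,A_n$ solve the equations in Step~\ref{st:coef} by \eqref{eq:kill}. The solution is unique because $O[\,B\;\cdots\;A^{pn-1}B\,]$ has full row rank. The formula for $B_i$ follows by comparing coefficients in $P(s)G(s)=\sum_{i=1}^nB_is^{n-i}$. The plant is therefore recovered exactly and, being minimal, admits an observer-based stabilizing controller.

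\subsection{Proof of Theorem~\ref{thm:random}}\label{app:random}

Let $\theta\in\R^{3n}$ collect the coefficients of the plant and $x_0$. The values satisfying Assumption~\ref{ass:min} form an open set $\Theta$. The record $Z(\theta,u)$ is smooth on $\Theta\times\cU$ and affine in $u$.

\emph{Parts (i) and (ii).}
It is first shown that, if $G\neq\tilde G$, then the linear part of $u\mapsto Z(\theta,u)-Z(\tilde\theta,u)$ maps $\cU$ onto $\R^{N(n+1)}$. By causality, this map is block triangular. It suffices to consider the block from the input on $[t_{k-1},t_k)$ to the $k$th sample.

Let $\tau=t_k-t_{k-1}$ and suppose that this block is not onto. Then there is a nonzero polynomial $\sigma$ of degree at most $n$ such that the impulse response $h$ of $\sigma(G-\tilde G)/f$ is orthogonal on $[0,\tau]$ to all polynomials of degree at most $6n+1$. The function $h$ is nonzero and solves $R(\D)h=0$, where $R=fa\tilde a$ has degree $d=3n+1$. Let $l<d$ be the order of vanishing of $h$ at $0$, and let
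\[
\varphi(t)=t^{d-1-l}(t-\tau)^d.
\]
Repeated integration by parts leaves a single nonzero boundary term:
\[
\int_0^\tau h\,R(-\D)\varphi\,\dd t=\pm h^{(l)}(0)\varphi^{(d-1-l)}(0)\neq0.
\]
Since $R(-\D)\varphi$ has degree at most $2d-1=6n+1$, this is a contradiction.

By the implicit function theorem, the set
\[
\{(\theta,\tilde\theta,u):\ G\neq\tilde G,\ Z(\theta,u)=Z(\tilde\theta,u)\}
\]
is therefore empty or a smooth submanifold of dimension $6n+\dim\cU-N(n+1)$. For $N=6$, this is less than $\dim\cU$, so its projection on $\cU$ has measure zero. This proves (i). With $\theta$ fixed, the dimension is $3n+\dim\cU-N(n+1)$, and the same argument with $N=3$ proves (ii).

\emph{Part (iii).}
The idea is to move, without changing the record, toward a plant with an unreachable unstable mode. The tangent space computation is the one underlying Terracini's lemma on secant varieties.

Let $\cL$, $v$, and $w$ be as in Appendix~\ref{app:lower}, and let primes denote derivatives with respect to $\lambda$. Consider $n$ modes of the form \eqref{eq:modes} with output $\sum_ix_i$. Let $\vartheta_i=(\lambda_i,\alpha_i,b_i)$ and $\vartheta=(\vartheta_1,\dots,\vartheta_n)$. The record is
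\[
F(\vartheta)=\sum_{i=1}^n\big(\alpha_iv(\lambda_i)+b_iw(\lambda_i)\big).
\]
The image of the Jacobian of $F$ is $\sum_i\mathcal T(\vartheta_i)$, where
\[
\mathcal T(\lambda,\alpha,b)=\SP\{v(\lambda),\,w(\lambda),\,\alpha v'(\lambda)+bw'(\lambda)\}.
\]

Let $d_k$ be the maximal dimension of a sum of $k$ such spaces. For $\vartheta$ in an open dense set, the sum of all the $\mathcal T(\vartheta_i)$ has dimension $d_n$, and each sum of $n-1$ of them has dimension $d_{n-1}$. If $d_n-d_{n-1}=3$, then each of these spaces has dimension three and meets the sum of the others only at $0$. This gives $d_n=3n$, contrary to $d_n\leq N(n+1)<3n$. Hence $d_n-d_{n-1}\leq2$.

Fix $\vartheta_1,\dots,\vartheta_{n-1}$ from a point of this dense set, with distinct negative $\lambda_i$ and nonzero $b_i$. Let $\mathcal V=\sum_{i<n}\mathcal T(\vartheta_i)$, and let bars denote images in $E=\im\cL/\mathcal V$. The image of every $\mathcal T(\lambda,\alpha,b)$ in $E$ has dimension at most two. It is claimed that, on some open interval $I\subset(0,\infty)$,
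\begin{equation}\label{eq:tangent}
\bar w(\lambda),\,\bar w'(\lambda)\in\SP\{\bar v(\lambda),\bar v'(\lambda)\}.
\end{equation}
This is clear if $E=\{0\}$. Otherwise, by \eqref{eq:span}, $\bar v$ has no zero on some open interval in $(0,\infty)$, and there are two cases.
\begin{itemize}
\item If $\bar v$ and $\bar w$ are dependent throughout that interval, then $\bar w=\gamma\bar v$ with $\gamma$ smooth. Differentiation gives \eqref{eq:tangent}.
\item If they are independent on a subinterval, then the dimension bound gives $\bar v',\bar w'\in\SP\{\bar v,\bar w\}$ there. This plane is thus constant, and it equals $E$ by \eqref{eq:span}. The vectors $\bar v$ and $\bar v'$ cannot be dependent on the whole subinterval, since $\bar v$ would then stay on a line, contrary to \eqref{eq:span}. So they span $E$ on a smaller interval, which gives \eqref{eq:tangent}.
\end{itemize}

By analyticity, $\dim(\mathcal V+\mathcal T(\vartheta_n))=d_n$ for a dense set of $\vartheta_n\in\R^3$. Take such a triple whose first entry $\lambda^\star$ lies in $I$. By \eqref{eq:tangent}, the space
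\[
\mathcal V+\SP\{v(\lambda^\star),v'(\lambda^\star)\}
\]
has dimension at least $d_n$. At the point
\[
\vartheta^\star=(\vartheta_1,\dots,\vartheta_{n-1},(\lambda^\star,1,0)),
\]
this space is spanned by the columns of the Jacobian other than $\partial F/\partial b_n$. Since $d_n$ is the maximal rank, $F$ has constant rank $d_n$ near $\vartheta^\star$. Moreover, the kernel of its Jacobian at $\vartheta^\star$ contains a vector whose $b_n$ entry is nonzero.

By the constant rank theorem, there is a coordinate box around $\vartheta^\star$ in which $b_n$ is one of the coordinates and $F$ does not depend on that coordinate. Shrink the box so that the $\lambda_i$ remain distinct, $\lambda_n>0$, and $b_1,\dots,b_{n-1}\neq0$. Take any point of the box with $b_n\neq0$, and let the coordinate $b_n$ tend to zero with the other coordinates fixed. This gives plants in $\cP$, all consistent with the same record, that converge to a system with an unreachable positive eigenvalue. For any fixed controller, this eigenvalue belongs to the limiting closed loop. By continuity of the spectrum, the controller fails for some of these plants, so the record is not informative.

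By partial fractions, $\vartheta\mapsto\theta$ is a local diffeomorphism wherever the $\lambda_i$ are distinct. The points of the box with $b_n\neq0$ thus give a nonempty open subset of $\Theta$, which proves (iii).

\emph{The last claim.}
By (ii), three samples suffice if $u$ is drawn from a density on $\cU$. If $N\leq2$ and $n\geq3$, then $N(n+1)<3n$. Fix a countable dense subset of $\Theta$. By (iii), every realization of a random experiment gives a record that is not informative at some point of this subset. These countably many failure events cover the probability space, so they cannot all have probability zero.

\end{document}
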